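\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hatmap}[1]{[#1]^{\wedge}}
\newcommand{\I}{\bm{I}}
\newcommand{\J}{\bm{J}}
\newcommand{\M}{\bm{M}}
\newcommand{\R}{\bm{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\dist}{\bm{\delta}}
\newcommand{\ez}{\bm{e}_3}
\newcommand{\ep}{\bm{e}_{p}}
\newcommand{\ev}{\bm{e}_{v}}
\newcommand{\eX}{\bm{e}_{X}}
\newcommand{\ew}{\bm{e}_{\omega}}
\newcommand{\fd}{\bm{f}_{d}}
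\newcommand{\fb}{\bar{\bm{f}}}

\title{A Short Stability Proof for Geometric Quadrotor Control\\ on $\SU\times\Real^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the uniform exponential stability theorem of Greiff, Persson, Sun, \AA str\"om and Robertsson for their quadrotor tracking controller on $\SU\times\Real^3$. One Lyapunov computation covers both the attitude and the translation, and one further differentiation handles their coupling. As in the original theorem, the desired attitude is assumed to stay well defined and the reference acceleration to be bounded. The remaining hypotheses are weakened: the gains need only be positive, the initial position and velocity errors are arbitrary, and the initial attitude errors may lie in any fixed energy sublevel set strictly below the antipodal equilibrium.
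\end{abstract}

\section{INTRODUCTION}
A quadrotor produces thrust along a single body axis, so it has to rotate in order to correct its position. Geometric tracking controllers therefore compute a desired force from the translation errors and steer the thrust axis towards it. Lee, Leok and McClamroch analyzed such a controller on $\SO\times\Real^3$ in~\cite{lee2010,lee2011}. Greiff, Persson, Sun, \AA str\"om and Robertsson gave a counterpart on $\SU\times\Real^3$, and their main result~\cite[Proposition 2]{source} states that the origin of its error dynamics is uniformly exponentially stable (UES).

Their proof follows~\cite{lee2011}. It imports an attitude stability theorem from~\cite{greiff2021}, builds a second Lyapunov function for the translation, and adds the two. The derivative of the sum contains products of attitude and translation errors. These are controlled by confining the attitude error to a small set, confining the position error to a ball, and imposing a small-gain condition, with the estimates organized in seven $2\times2$ matrices. We show that these steps can be dropped if the sum is multiplied by the exponential of its attitude part.

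We know of no other proof for this feedback law, but related controllers have been analyzed in several ways. Cascade arguments, whose general theory includes~\cite{panteley1998,arcak2002}, give asymptotic stability in~\cite{roza2014,invernizzi2020}. The short Lyapunov proofs in~\cite{leomanni2024,mirtaba2026} take the angular velocity as the input and add a feedback term that cancels the coupling. Closest to our aim is the streamlined analysis of Lopez~\cite{lopez}, for an attitude law built on a sliding variable. It treats the two loops separately and joins them through a scalar differential inequality and comparison lemmas. That step assumes a bounded velocity error, and it concludes exponential convergence rather than a bound proportional to the initial error. The proof below keeps the feedback of~\cite{source} unchanged and uses no separate attitude theorem, no prior bound on the translation errors, and no cascade theorem.

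\subsection{Contributions}
The paper makes two contributions.
\begin{itemize}
\item We prove~\cite[Proposition 2]{source} from the equations of motion. A single lemma, applied twice, gives functions $V_a$ and $V_p$ for the attitude and the translation. For a large constant $K$, the function $(V_p+KV_a)\exp(KV_a)$ then decays exponentially.
\item The same argument needs fewer hypotheses. Given a well-defined desired attitude and a bounded reference acceleration, it yields UES for all positive gains and all initial translation errors, on each attitude energy sublevel set strictly below the antipodal equilibrium. This includes the domain on which~\cite[Proposition 3]{source} asserts asymptotic attractiveness.
\end{itemize}
The devices we combine are classical. Adding a cross term to the energy, with extra weight on the potential to cancel the indefinite part of its derivative, is familiar from Wen and Kreutz-Delgado~\cite{wen1991}. The exponential weight is a multiplicative variant of the scaling $\log(1+V)$ used for bilinear systems in the theory of integral input-to-state stability~\cite{sontag1998,arcak2002}. It can also be viewed as a Gr\"onwall integrating factor, such as the one in~\cite[Remark 6]{lopez}, written as a function of the state.

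\subsection{Notation}
Bold symbols are vectors and matrices, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\X^*$ is the conjugate transpose of $\X$, and $\ez=(0,0,1)^\top$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. Signals that we differentiate are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

\subsection{Structure}
Section~\ref{sec:prelim} fixes the model and the feedback law. Section~\ref{sec:stability} makes two geometric observations, states the result, and deduces the statements of~\cite{source} from it. Section~\ref{sec:conclusions} concludes, and the Appendix carries out the proof.

\section{PRELIMINARIES}\label{sec:prelim}
We use the conventions of~\cite{source} for the group $\SU$ of unitary $2\times2$ matrices with unit determinant.

\begin{definition}[Hat and vee maps]
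For $\bm a\in\Real^3$, let
\[
\hatmap{\bm a}=\begin{bmatrix} ia_3 & -a_2+ia_1\\ a_2+ia_1 & -ia_3\end{bmatrix},
\]
and let $[\cdot]^\vee$ be the inverse map. The rotation $\R\in\SO$ associated with $\X\in\SU$ is defined by $\hatmap{\R\bm a}=\X\hatmap{\bm a}\X^*$.
\end{definition}

The map $\X\mapsto\R$ is a homomorphism, and each $\X\in\SU$ can be written $\X=q_0\I+\hatmap{\bm q}$ with $q_0^2+\|\bm q\|^2=1$. Matrix multiplication gives the usual quaternion identities
\begin{equation}\label{eq:quat}
\hatmap{\bm a}\hatmap{\bm b}=-(\bm a\cdot\bm b)\I+\hatmap{\bm a\times\bm b},
\qquad
\ez\cdot\R\ez=1-2(q_1^2+q_2^2).
\end{equation}

The vehicle has mass $m>0$ and inertia $\J=\J^\top\succ0$, and is driven by a thrust $f$ and a torque $\bm\tau$:
\begin{equation}\label{eq:model}
\dot{\bm p}=\bm v,\qquad
m\dot{\bm v}=f\R\ez-mg\ez,\qquad
\dot\X=\tfrac12\X\hatmap{\w},\qquad
\J\dot\w=(\J\w)\times\w+\bm\tau.
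\end{equation}
Given a reference position $\bm p_r(t)$, set $\ep=\bm p-\bm p_r$ and $\ev=\bm v-\dot{\bm p}_r$, and define the desired force
\begin{equation}\label{eq:fd}
\fd=-k_p\ep-k_v\ev+mg\ez+m\ddot{\bm p}_r.
\end{equation}

\begin{definition}[Desired attitude]\label{def:desired}
A desired attitude is a locally absolutely continuous pair $(\X_d,\w_d)$ with values in $\SU\times\Real^3$ and associated rotation $\R_d$, such that
\begin{equation}\label{eq:desired}
\fd=\|\fd\|\R_d\ez,\qquad \dot\X_d=\tfrac12\X_d\hatmap{\w_d}.
\end{equation}
\end{definition}

Each of the constructions in~\cite{source} satisfies~\eqref{eq:desired} whenever it is well defined. They differ in the choice of heading, which will play no role. With $\X_e=\X_d^*\X$ and $\Y=\X_e^*\hatmap{\w_d}\X_e$, the attitude errors are
\begin{equation}\label{eq:errors}
\Gamma=\tfrac12\Tr(\I-\X_e),\qquad
\eX=\tfrac12\big[\X_e-\tfrac12\Tr(\X_e)\I\big]^\vee,\qquad
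\ew=\w-[\Y]^\vee,
\end{equation}
and the feedback law of~\cite{source} is
\begin{equation}\label{eq:feedback}
\begin{aligned}
f&=\fd\cdot\R\ez,\\
\bm\tau&=-k_X\eX-k_\omega\ew-(\J\w)\times\w
+\J\Big[\X_e^*\hatmap{\dot\w_d}\X_e+\tfrac12\Y\hatmap{\ew}-\tfrac12\hatmap{\ew}\Y\Big]^\vee.
\end{aligned}
\end{equation}

\section{THE STABILITY PROBLEM}\label{sec:stability}
We pose the problem in Section~\ref{sec:problem} and develop the geometry and the idea of the proof in Sections~\ref{sec:geometry} and~\ref{sec:idea}. The result follows in Section~\ref{sec:main}, and its hypotheses are discussed in Section~\ref{sec:comments}.

\subsection{Problem Statement}\label{sec:problem}
\begin{problem}
Let $\z=(\ep,\ev,\eX,\ew)\in\Real^{12}$. Find a set of initial errors on which $\z=\bm0$ is UES for the closed loop~\eqref{eq:model},~\eqref{eq:feedback}. That is, there should be constants $C,\lambda>0$, independent of $t_0$ and of the solution, such that every solution starting in this set at time $t_0$ obeys
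\begin{equation}\label{eq:ues}
\|\z(t)\|\le C\exp(-\lambda(t-t_0))\,\|\z(t_0)\|,\qquad t\ge t_0.
\end{equation}
\end{problem}

\subsection{Geometric Observations}\label{sec:geometry}
Two facts about the errors will be needed.
\begin{itemize}
\item By~\eqref{eq:errors}, $\X_e=(1-\Gamma)\I+\hatmap{2\eX}$, so $(1-\Gamma)^2+4\|\eX\|^2=1$. Thus $|1-\Gamma|\le1$, $\|\eX\|\le\frac12$, and $\Gamma(2-\Gamma)=4\|\eX\|^2$. In particular,
\begin{equation}\label{eq:gamma}
2\|\eX\|^2\le\Gamma\le\frac{4}{2-\phi}\|\eX\|^2\qquad\text{whenever }\Gamma\le\phi<2.
\end{equation}
\item Let $\fb=f\R\ez-\fd$ be the force error. The vector $f\R\ez$ is the orthogonal projection of $\fd$ on the thrust axis, so it is at least as close to $\fd$ as $\|\fd\|\R\ez$ is. Hence
\begin{equation}\label{eq:force}
\|\fb\|\le\|\fd\|\,\|\R\ez-\R_d\ez\|\le4\|\eX\|\,\|\fd\|.
\end{equation}
The last step is~\eqref{eq:quat} applied to $\X_e$, which gives $\|\R\ez-\R_d\ez\|^2=2-2\ez\cdot\R_d^\top\R\ez\le4\|2\eX\|^2$.
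\end{itemize}
Both bounds also occur in~\cite{source}, where the force error is obtained by dividing by the cosine of the tilt error, which is kept below a right angle for that purpose. Comparing with a chord, much as in~\cite[Lemma 1]{lopez}, gives~\eqref{eq:force} at every attitude.

\subsection{Lyapunov Intuition}\label{sec:idea}
Both error loops behave like damped springs. The attitude loop is unforced, and the translation loop is forced by $\fb$. In view of~\eqref{eq:force}, suitably scaled Lyapunov functions $A$ and $V_p$ for the two loops will satisfy
\begin{equation}\label{eq:pair}
c\dot A\le-A,\qquad c\dot V_p\le-V_p+\tfrac12A(1+V_p)
\end{equation}
for some $c>0$. The obstacle is the product $AV_p$, which a weighted sum of the two inequalities absorbs only if one of its factors is restricted. However, the derivative of $(V_p+A)\exp(A)$ contains the term $V_p\dot A\exp(A)$, which supplies the same product with a negative sign.

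\subsection{Exponential Stability on $\SU\times\Real^3$}\label{sec:main}
\begin{proposition}\label{prop:main}
Consider the system~\eqref{eq:model} under the feedback~\eqref{eq:feedback}, with any gains $k_p,k_v,k_X,k_\omega>0$. Suppose that, on $t\ge t_0$,
\begin{itemize}
\item[(A1)] the desired attitude is well defined along the solution, in the sense of Definition~\ref{def:desired};
\item[(A2)] $\|mg\ez+m\ddot{\bm p}_r\|\le B_f$ for a constant $B_f$.
\end{itemize}
For any $\phi\in[0,2)$, the set
\[
D_\phi=\big\{(\ep,\ev,\X_e,\ew)\;\big|\;k_X\Gamma+\tfrac12\ew\cdot\J\ew\le k_X\phi\big\}
\]
is forward invariant, and $\z=\bm0$ is UES on $D_\phi$. The constants in~\eqref{eq:ues} depend only on $m$, $\J$, the gains, $\phi$ and $B_f$.
\end{proposition}

The Appendix proves this in three steps. It derives the error dynamics, constructs one Lyapunov function that serves either loop, and then establishes~\eqref{eq:pair} and differentiates $(V_p+A)\exp(A)$.

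To recover the statements of~\cite{source}, consider initial errors with
\begin{equation}\label{eq:sourcedomain}
\Gamma(t_0)\le\phi,\qquad
\|\ew(t_0)\|^2\le\frac{2k_X}{\lambda_{\max}(\J)}\big(\phi-\Gamma(t_0)\big).
\end{equation}
Proposition 2 of~\cite{source} asserts UES on a domain $D$ defined by~\eqref{eq:sourcedomain} and one further inequality, which bounds all initial errors in terms of a constant $B_p$. Besides (A1) and (A2), it assumes (A3) $\|\ep(t_0)\|<B_p$, (A4) $\phi<1/8$, and (A5) a set of matrix inequalities on the positive gains. Proposition 3 of~\cite{source} asserts asymptotic attractiveness under~\eqref{eq:sourcedomain} with $\phi<2$.

\begin{corollary}
For positive gains and under (A1) and (A2), the origin $\z=\bm0$ is UES on the set~\eqref{eq:sourcedomain} for each $\phi\in[0,2)$. In particular, Propositions 2 and 3 of~\cite{source} hold.
\end{corollary}
\begin{proof}
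Since $\ew\cdot\J\ew\le\lambda_{\max}(\J)\|\ew\|^2$, the set~\eqref{eq:sourcedomain}, and with it $D$, is contained in $D_\phi$.
\end{proof}

\subsection{Comments on the Hypotheses}\label{sec:comments}
\subsubsection{Assumption (A1)}
As in~\cite{source}, this is a hypothesis on the solution. It can fail if $\fd$ vanishes or the heading construction becomes singular, and we do not claim that it holds for every initial state in $D_\phi$. The proof applies on any interval $[t_0,T)$ on which it does hold, with constants independent of $T$. In particular, the errors cannot blow up on such an interval.

\subsubsection{The Attitude Domain}
On $D_\phi$, the decay of $\eX$ implies $\X_e\to\I$ by~\eqref{eq:gamma}. This would fail for $\phi=2$, because the antipodal point $(\X_e,\ew)=(-\I,\bm0)$ is an equilibrium with energy $2k_X$. For $\phi<1/8$ we have $\|\R\ez-\R_d\ez\|^2\le8\Gamma<1$, so the thrust is positive whenever $\fd\ne\bm0$. For large attitude errors,~\eqref{eq:feedback} may command a negative thrust, which we allow in~\eqref{eq:model}. The thrust law enters the proof only through~\eqref{eq:force}, so Proposition~\ref{prop:main} also holds for the nonnegative choices $f=\max\{0,\fd\cdot\R\ez\}$ and $f=\|\fd\|$.

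\subsubsection{The Gains}
Although (A3)--(A5) are not needed for stability, tuning still affects the transient. Our constant $C$ is explicit but conservative. The bound $\|\ep(t)\|\le B_p$, which is an intermediate step in the proof in~\cite{source} and not part of the statement, is neither used nor derived here.

\section{CONCLUSIONS}\label{sec:conclusions}
We have proved the stability theorem of~\cite{source} using a projection bound, one lemma on damped second-order systems, and an exponentially weighted Lyapunov function. Provided that the desired attitude stays well defined and the reference acceleration is bounded, the argument covers all positive gains and all initial translation errors, on each attitude energy sublevel set strictly below the antipodal equilibrium.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:main}}

\subsubsection*{Error dynamics}
By~\eqref{eq:model} and~\eqref{eq:desired},
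\[
\dot\X_e=\tfrac12\X_e\hatmap{\w}-\tfrac12\hatmap{\w_d}\X_e=\tfrac12\X_e\hatmap{\ew}.
\]
The product rule then shows that the large bracket in~\eqref{eq:feedback} is $\dot\Y$. Substituting~\eqref{eq:fd} and~\eqref{eq:feedback} in~\eqref{eq:model} therefore gives
\begin{equation}\label{eq:loops}
\J\dot{\bm e}_\omega=-k_X\eX-k_\omega\ew,\qquad
m\dot{\bm e}_v=-k_p\ep-k_v\ev+\fb,\qquad \dot{\bm e}_p=\ev.
\end{equation}
Inserting $\X_e=(1-\Gamma)\I+\hatmap{2\eX}$ in the equation for $\dot\X_e$ and using~\eqref{eq:quat} gives
\begin{equation}\label{eq:kin}
\dot\Gamma=\eX\cdot\ew,\qquad
\dot{\bm e}_X=\tfrac14(1-\Gamma)\ew+\tfrac12\eX\times\ew.
\end{equation}
As $|1-\Gamma|\le1$ and $\|\eX\|\le\frac12$, we have $\|\dot{\bm e}_X\|\le\|\ew\|$.

\subsubsection*{A Lyapunov function for either loop}
\begin{lemma}\label{lem:loop}
Let $\M=\M^\top\succ0$ and $k,d,\kappa>0$. There are constants $N,c>0$, depending only on these data, with the following property. If signals $\x,\y,\dist$ in $\Real^3$ and $U$ in $\Real$ satisfy
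\[
\M\dot\y=-k\x-d\y+\dist,\qquad
\dot U=\x\cdot\y,\qquad
\|\dot\x\|\le\|\y\|,\qquad
\tfrac12\|\x\|^2\le U\le\kappa\|\x\|^2,
\]
then $V=N\big(kU+\tfrac12\y\cdot\M\y\big)+\big(dU+\x\cdot\M\y\big)$ and $\rho=\|\x\|^2+\|\y\|^2$ satisfy
\begin{equation}\label{eq:lemma}
\rho\le V\le c\rho,\qquad c\dot V\le-V+c^2\|\dist\|^2.
\end{equation}
The same holds with any larger $c$.
\end{lemma}
\begin{proof}
Choose $N$ so that $N\min\{k,\lambda_{\min}(\M)\}\ge2+\|\M\|$ and $Nd\ge k+\|\M\|$. Since $|\x\cdot\M\y|\le\frac12\|\M\|\rho$, the first condition and the bounds on $U$ give $\rho\le V\le c_0\rho$, with $c_0=(Nk+d)\kappa+\frac12(N+1)\|\M\|$. On differentiating $V$, the terms in $\x\cdot\y$ cancel within each bracket, and the second condition gives
\begin{align*}
\dot V&=N\big(-d\|\y\|^2+\y\cdot\dist\big)+\big(-k\|\x\|^2+\dot\x\cdot\M\y+\x\cdot\dist\big)\\
&\le-k\rho+(\x+N\y)\cdot\dist
\;\le\;-\frac k2\rho+\frac{1+N^2}{2k}\|\dist\|^2.
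\end{align*}
Any $c\ge\max\{c_0,\,2c_0/k,\,(1+N^2)/(2k)\}$ now satisfies~\eqref{eq:lemma}.
\end{proof}

\subsubsection*{Combining the loops}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
By~\eqref{eq:loops} and~\eqref{eq:kin}, the energy $k_X\Gamma+\frac12\ew\cdot\J\ew$ has derivative $-k_\omega\|\ew\|^2\le0$. A solution starting in $D_\phi$ thus stays there, so $\Gamma\le\phi$ and~\eqref{eq:gamma} holds for all $t\ge t_0$. Lemma~\ref{lem:loop} consequently applies to both loops, with a common $c$, and defines $V_a$ and $V_p$ as follows:
\[
\begin{array}{c|cccccccc}
V & \x & \y & U & \dist & \M & k & d & \kappa\\ \hline
V_a & \eX & \ew & \Gamma & \bm0 & \J & k_X & k_\omega & 4/(2-\phi)\\
V_p & \ep & \ev & \|\ep\|^2/2 & \fb & m\I & k_p & k_v & 1/2
\end{array}
\]
Let $L=B_f^2+k_p^2+k_v^2$. By~\eqref{eq:fd}, (A2) and the Cauchy--Schwarz inequality, $\|\fd\|^2\le L(1+V_p)$, so~\eqref{eq:force} gives $\|\fb\|^2\le16LV_a(1+V_p)$. Put $K=\max\{1,32c^2L\}$ and $A=KV_a$. Then~\eqref{eq:lemma} yields~\eqref{eq:pair}, namely
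\[
c\dot A\le-A,\qquad c\dot V_p\le-V_p+\tfrac12A(1+V_p).
\]
Hence $W=(V_p+A)\exp(A)$ satisfies
\begin{align*}
c\dot W&=\big(c\dot V_p+(1+V_p+A)\,c\dot A\big)\exp(A)\\
&\le\big(-V_p+\tfrac12A(1+V_p)-A(1+V_p)\big)\exp(A)\;\le\;-\tfrac12W,
\end{align*}
and $W(t)\exp(t/(2c))$ is nonincreasing. On $D_\phi$ the attitude errors are bounded, so that $A\le\bar A:=cK\big(\tfrac14+2k_X\phi/\lambda_{\min}(\J)\big)$ and
\[
\|\z\|^2\le W\le cK\exp(\bar A)\,\|\z\|^2.
\]
This proves~\eqref{eq:ues} with $\lambda=1/(4c)$ and $C^2=cK\exp(\bar A)$.
\end{proof}

\end{document}
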